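# Anytime Average Consensus under Gaussian Differential Privacy: The Optimal Gap to Centralized Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-sum masks allow differentially private average consensus to approach centralized accuracy in the limit. This paper asks whether centralized accuracy can be attained at every iteration. For unrestricted real data, we measure the mean-square deviation from the noiseless trajectory and compare it with that of a trusted center that releases only the iterate in question.

Under Gaussian differential privacy, required for every adjacency radius, we characterize the smallest worst-time ratio over all algorithms. On every connected undirected network of $n$ agents it lies between $2n/(n+1)$ and $1+\frac12\ln n$, and weighted hypercubes come within 4% of the upper bound. On vertex-transitive networks an explicit spectral sum determines it within a factor of 12. It is asymptotic to $(\ln n)/\pi$ on cycles, and of order $\log\log n$ for lazy consensus on vertex-transitive Ramanujan graphs of fixed degree and logarithmic girth. For a single budget $(\epsilon,\delta)$ with $\delta>0$, these results hold up to constant factors.

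Finally, on cycles and under Gaussian privacy, a mask generated among neighbors and added once loses a factor $\Omega(\sqrt n)$. A slowly varying mask attains $O(\log n)$ with one encrypted exchange.

## 1 Introduction

Average consensus is a basic routine in sensor networks, power systems and distributed optimization. It can be stopped at any time, since each intermediate state is a local average that can already be used for estimation or control. These states are also transmitted, so an eavesdropper may use them to infer the agents' data.

Protection has been sought through encryption [4], through noise that is added and later subtracted [5], and through differential privacy [2,3]. With independent noise, the limiting mean-square error is $n$ times that of a trusted center. Wang, Liu, Guo, Qiao and Wu [1] reduce this factor to $(1+g)^2$ for any $g>0$. Their distributed shuffling (DiShuf) mechanism uses one encrypted exchange between neighbors to add a large zero-sum mask to the initial states. Related masks appear in [6,7], and Pathegama et al. [8] approach the optimal centralized cost under pure differential privacy.

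These comparisons with a center concern the final output. As noted in [1], a smaller $g$ makes the initial states more dispersed, so the limit is improved at the expense of the transient. This leaves open whether a better mask, or a different algorithm, could close the gap at all times.

For a single time, the centralized optimum follows from the theory of matrix mechanisms [9–12], which we use. Convex programs for meeting several accuracy targets appear in [13], and the sharing of a budget among workloads is studied in [14]. Polylogarithmic errors are familiar from hierarchical histograms [15] and continual counting [16]. To our knowledge, the loss from serving all the workloads of a consensus trajectory at once has not been determined.

In this paper we determine that loss, for unrestricted real data and the Gaussian privacy guarantee provided in [1]. Our contributions are as follows.

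- On every connected undirected graph, the optimal worst-time ratio lies between $2n/(n+1)$ and $1+\frac12\ln n$. The constant $\frac12$ cannot be lowered below $1/(3\ln2)>0.48$.
- On vertex-transitive graphs we characterize the ratio by the spectrum and find its exact leading constant on tori. We also bound from both sides the extra cost of keeping the limiting factor $(1+g)^2$.
- On the cycle, one-shot initializations among neighbors, including Gaussian DiShuf with any parameters, have ratio $\Omega(\sqrt n)$. A new algorithm with one encrypted exchange attains the optimal order $\log n$.

Section 2 formulates the problem. Sections 3 and 4 treat general and vertex-transitive graphs, and Section 5 treats local algorithms on the cycle. Section 6 revisits the example of [1], and Section 7 concludes. Proofs are in the appendices.

**Notation.** Time ranges over $\mathbb N=\{0,1,\dots\}$, and $0^0=1$. We write $\mathbf e_i$ for basis vectors, $\mathbf 1$ for the all-ones vector, $\preceq$ for the semidefinite order, $\|\cdot\|_*$ for the nuclear norm and $\mathrm{TV}$ for total variation distance. With $\Phi$ the standard normal distribution function, let
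$$\kappa_\epsilon(s)=\Phi(s/2-\epsilon/s)-e^\epsilon\Phi(-s/2-\epsilon/s).$$
The constants $c,C>0$, and those in $\asymp$, depend only on fixed parameters of the graph family, such as the edge weight.

## 2 Problem Statement

### 2.1 Preliminaries

There are $n\ge2$ agents with data $\mathbf d\in\mathbb R^n$. As in [1], the following is assumed throughout.

**Assumption 1.** The graph $\mathrm G$ is connected and undirected, and its positive edge weights satisfy $\sum_jw_{ij}<1$ for every $i$.

Let $W=I-L$, where $L$ is the weighted Laplacian. Noiseless consensus has the trajectory $W^t\mathbf d$. Order the eigenvalues of $W$ so that $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_n|$. Let $\mathbf v_1=\mathbf 1/\sqrt n,\dots,\mathbf v_n$ be orthonormal eigenvectors, and put $\beta=|\lambda_2|$.

Two data vectors are $\mu$-adjacent if they differ in one entry, by at most $\mu$. A mechanism $\mathscr M$ is $(\epsilon,\delta)$-differentially private under $\mu$-adjacency if
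$$\mathbb P(\mathscr M(\mathbf d)\in A)\le e^\epsilon\,\mathbb P(\mathscr M(\mathbf d')\in A)+\delta$$
for all such pairs and all measurable $A$.

**Definition.** A mechanism is *$\sigma$-Gaussian private* if it is $(\epsilon,\kappa_\epsilon(\mu/\sigma))$-differentially private under $\mu$-adjacency for all $\epsilon\ge0$ and $\mu>0$.

This is Gaussian differential privacy [18] at every adjacency radius. By [17, Theorem 8], the mechanism $B\mathbf d+\mathcal N(0,I)$ is $(\epsilon,\delta)$-private exactly when $\kappa_\epsilon(\mu\max_i\|B\mathbf e_i\|)\le\delta$. It is therefore $\sigma$-Gaussian private if all columns of $B$ have norm at most $1/\sigma$.

The Gaussian algorithm of [1] is also $\sigma$-Gaussian private, because its privacy condition involves the budget only through $\sigma=\mu/\kappa_\epsilon^{-1}(\delta)$. Unless stated otherwise, "private" means $\sigma$-Gaussian private.

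An *algorithm* is any Markov kernel from $\mathbf d$ to a published sequence $\mathbf x(0),\mathbf x(1),\dots\in\mathbb R^n$. It may be nonlinear, biased or centralized, and the whole sequence must be private. In our constructions we follow [1] in treating ciphertexts as uninformative to the eavesdropper and arithmetic as exact.

### 2.2 Problem Definition

The error of an algorithm at time $t$ is
$$e_t=\sup_{\mathbf d\in\mathbb R^n}\frac1n\,\mathbb E\|\mathbf x(t)-W^t\mathbf d\|^2 .$$
For centered additive noise, $e_t$ is exactly what privacy adds to the mean-square distance from the true average. Let $e_t^*$ be the infimum of this error over private mechanisms that publish only $\mathbf x(t)$. Define
$$\mathcal X=\{X\succ0:\ X_{ii}\le1\ \forall i\},\qquad f_t(X)=\operatorname{tr}(W^{2t}X^{-1}),\qquad \phi_t=\inf_{X\in\mathcal X}f_t(X).$$

**Proposition 1 (Reduction).** Require either $\sigma$-Gaussian privacy, or $(\epsilon,\delta)$-privacy under $\mu$-adjacency with $\delta<1$. Let $v$ be the infimum of $\operatorname{Var}N$ over scalar mechanisms $d+N$ meeting the requirement.

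- i) In the first case $v=\sigma^2$. In the second, $v\ge\mu^2(1-\delta)/(4+4e^\epsilon)$.
- ii) $e_t^*\ge v\phi_t/n$ for every $t$.
- iii) For every algorithm that meets the requirement and has finite errors, there is an $X\in\mathcal X$ with $e_t\ge vf_t(X)/n$ for all $t$.

The proof, in Appendix A, adapts arguments of [10–12].

The mechanism $W^t(\mathbf d+\mathcal N(0,\sigma^2X^{-1}))$ is private for $X\in\mathcal X$. Hence, under Gaussian privacy,
$$e_t^*=\sigma^2\phi_t/n. \tag{1}$$
Since $\operatorname{tr}X\le n$ and $X\preceq nI$, we have $\phi_0=n$ and $\phi_t\ge1/n$. Taking $X$ close to $\mathbf 1\mathbf 1^\top$ shows that $\phi_t\to1/n$. Thus $e_t^*$ decreases from $\sigma^2$, the initial error of independent perturbation, to $\sigma^2/n^2$, the centralized benchmark of [1].

**Problem Statement.** The *ratio* of an algorithm is $\sup_te_t/e_t^*$. Determine the infimum $\rho(\mathrm G)$ of this ratio over all private algorithms.

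Independent one-shot perturbation, which corresponds to $X=I$, has ratio $n$.

## 3 Anytime Average Consensus: General Graphs

### 3.1 Algorithm

**Algorithm 1: Consensus with a shaped mask**

*Input:* data $d_i$, the level $\sigma$ and a matrix $X\in\mathcal X$.

1. Each agent draws $\eta_i\sim\mathcal N(0,1)$. Using encrypted messages, the network delivers the $i$-th entry of $\boldsymbol\xi=\sigma X^{-1/2}\boldsymbol\eta$ to agent $i$.
2. Each agent sets $x_i(0)=d_i+\xi_i$.
3. The agents run $\mathbf x(t+1)=W\mathbf x(t)$ without encryption.

Step 1 does not involve the data and can be done in advance, for example along a spanning tree. Unlike DiShuf, it is not local, and choosing $X$ requires knowledge of $W$. Section 5 addresses locality.

### 3.2 Privacy and Accuracy Analysis

**Theorem 1 (Optimality).** Algorithm 1 is $\sigma$-Gaussian private and has $e_t=\sigma^2f_t(X)/n$. For a suitable $X$ it attains the optimal ratio
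$$\rho(\mathrm G)=\min_{X\in\mathcal X}\ \sup_t\ f_t(X)/\phi_t. \tag{2}$$
If the algorithm and the center need only satisfy one budget $(\epsilon,\delta,\mu)$ with $0<\delta<1$, the optimal ratio lies in $[\rho(\mathrm G)/K,\ K\rho(\mathrm G)]$, where $K$ depends only on $(\epsilon,\delta)$.

**Theorem 2 (Universal Bounds).** Under Assumption 1 and Gaussian privacy,
$$\frac{2n}{n+1}\le\rho(\mathrm G)\le1+\frac12\ln n .$$

The proofs are in Appendix B. By (1), the gap to the center can be made arbitrarily small at any one prescribed time. By Theorem 2, it cannot be closed at all times on any graph, but it is at most logarithmic however slowly the network mixes.

**Remark 1.** The upper bound uses only that the matrices $W^{2t}$ decrease from $I$ and dominate $\mathbf 1\mathbf 1^\top/n$. It therefore also holds for any sequence of doubly stochastic updates known in advance, possibly directed and time-varying. One replaces $W^{2t}$ by $\Psi_t^\top\Psi_t$, where $\Psi_t$ is the product of the first $t$ updates.

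## 4 Anytime Average Consensus: Vertex-Transitive Graphs

In this section the weighted graph is vertex-transitive, unless stated otherwise, and privacy is Gaussian. Put
$$Z_t=\sum_k|\lambda_k|^t,\qquad \pi_t(k)=\frac{|\lambda_k|^t}{Z_t},\qquad S(\mathrm G)=\sum_k\sup_t\pi_t(k).$$

**Theorem 3 (Spectral Characterization).** For vertex-transitive $\mathrm G$, we have $e_t^*=\sigma^2Z_t^2/n^2$ and
$$\rho(\mathrm G)=\min_q\ \sup_t\sum_k\frac{\pi_t(k)^2}{q_k}, \tag{3}$$
where $q$ ranges over positive probability vectors. Moreover,
$$\frac{S(\mathrm G)}{12}\le\rho(\mathrm G)\le S(\mathrm G)=1+\sum_{t\ge0}\mathrm{TV}(\pi_t,\pi_{t+1}).$$

The vector $\pi_t$ is the best division of the privacy budget among the modes for time $t$. The gap is thus determined by how far this division travels during consensus. In information-theoretic terms, $\ln\rho$ is a Rényi radius of order two [20] and $S$ is a Shtarkov sum [19].

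**Remark 2 (Rank rule).** Since $\pi_t(k)$ is nonincreasing in $k$,
$$\sum_k(2k-1)\pi_t(k)^2\le\Big(\sum_k\pi_t(k)\Big)^2=1.$$
Let $s_k$ be the mean of $2j-1$ over the indices $j$ with $|\lambda_j|=|\lambda_k|$. Giving mode $k$ a noise variance proportional to $s_k$, that is, $q_k\propto1/s_k$, achieves ratio at most $\sum_k1/s_k$. This parallels minimax coding of monotone sources [21]. On the uniformly weighted complete graph the sum is $2n/(n+1)$, so the lower bound of Theorem 2 is attained.

**Theorem 4 (Graph Families).**

- i) For $n=2^m$, there are weighted hypercubes with $\rho\ge1+\frac13\log_2n-b$, for any $b>0$.
- ii) On the torus $\mathbb Z_N^D$, with fixed dimension $D$ and fixed edge weight $w<1/(2D)$,
$$\rho=(c_D+o(1))\ln n,\qquad c_D=\frac{\Gamma(D)}{D\,2^{D-1}\,\Gamma(D/2)^2}.$$
In particular, $c_1=1/\pi$ and $c_2=1/4$.
- iii) On every vertex-transitive graph with $\beta>0$,
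$$\rho\le3+\frac12\sqrt{\frac{\ln n\,\ln(1/W_{11})}{\ln(1/\beta)}} .$$
- iv) Fix $\Delta\ge3$ and an edge weight $w\le1/(2\Delta)$. Consider vertex-transitive $\Delta$-regular graphs with girth $\Omega(\log n)$ and second adjacency eigenvalue at most $2\sqrt{\Delta-1}$, such as those of [23]. Then $\rho\asymp\log\log n$.

We next impose the limiting accuracy achieved in [1]. For $g>0$, let $\rho_g$ be the optimal ratio among private algorithms with $\limsup_te_t\le(1+g)^2\sigma^2/n^2$, and put $\nu=1-(1+g)^{-2}$.

**Theorem 5 (Trade-off).** On every graph satisfying Assumption 1, $\rho_g\le\rho/\nu$. On vertex-transitive graphs, also $\rho_g\ge(\sqrt\rho-1)^2/\nu$.

Theorems 3–5 are proved in Appendices C and D. On cycles with a fixed edge weight they give
$$\rho_g=(1+o(1))\,\frac{(1+g)^2}{(1+g)^2-1}\,\frac{\ln n}{\pi},$$
uniformly in $g$. This is the best transient compatible with the guarantee of [1, Theorem 3].

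## 5 Anytime Average Consensus with One Encrypted Exchange: Cycles

In this section $\mathrm G$ is the cycle on $n\ge3$ agents with a fixed edge weight $w<1/2$.

Call an algorithm *$r$-local one-shot*, for an integer $r\ge1$, if it has the following properties:

- $\mathbf x(t)=W^t\mathbf x(0)$ for all $t$;
- $\mathbb E\,\mathbf x(0)=P\mathbf d$ for a nonnegative column-stochastic $P$ whose entries vanish beyond graph distance $r$;
- at $\mathbf d=0$, entries of $\mathbf x(0)$ at distance more than $2r$ are uncorrelated.

This covers every centered additive mask computed in $r$ rounds from independent local randomness. It also covers the Gaussian DiShuf algorithm [1, Algorithm 2], with $r=1$.

### 5.1 Algorithm

Theorem 6 below shows that such algorithms are far from optimal. We therefore let the mask vary in time, combining edge masks as in [6,7] with an add-and-subtract update as in [5].

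Let $J=\lfloor\log_2n\rfloor$, $\tau^2=(J+3)\sigma^2$ and $t_j=4^j-1$.

**Algorithm 2: Consensus with a slowly varying mask**

*Input:* data $d_i$, the level $\sigma$ and the size $n$.

1. For $j=0,\dots,J$, agent $i$ independently draws $\gamma_i^j\sim\mathcal N(0,2^{-j}\tau^2)$ and $\eta_i^j\sim\mathcal N(0,2^j\tau^2)$. It sends $(\eta_i^0,\dots,\eta_i^J)$, encrypted, to agent $i+1$.
2. Agent $i$ forms $\xi_i^j=\gamma_i^j+\eta_i^j-\eta_{i-1}^j$. It defines $\xi_i(t)$ by linear interpolation of the values $\xi_i(t_j)=\xi_i^j$, with $\xi_i(t)=\xi_i^J$ for $t\ge t_J$.
3. Starting from $\mathbf x(0)=\mathbf d+\boldsymbol\xi(0)$, the agents run, without encryption,
$$\mathbf x(t+1)=W\mathbf x(t)+\boldsymbol\xi(t+1)-\boldsymbol\xi(t).$$

The independent part of the mask shrinks over time, while its zero-sum part grows.

### 5.2 Privacy and Accuracy Analysis

**Theorem 6 (One-Shot Lower Bound).** On the cycle, every $\sigma$-Gaussian private $r$-local one-shot algorithm has ratio at least $c\sqrt{n/r}$. This holds even if its error is evaluated only at $\mathbf d=0$.

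**Theorem 7 (Privacy and Accuracy).** On the cycle, Algorithm 2 is $\sigma$-Gaussian private and has ratio at most $C\log n$.

The proofs are in Appendix E. By Theorem 4 ii), Algorithm 2 is optimal up to a constant factor among all algorithms on the cycle.

## 6 Case Study

Consider the network simulated in [1], a cycle with $n=10$ and $w=0.3$. The eigenvalue moduli are approximately $1,\ 0.885,\ 0.585,\ 0.215,\ 0.2,\ 0.085$, with multiplicities $1,2,2,2,1,2$. The rank rule assigns them variances proportional to $1,4,8,12,15,18$.

| Algorithm | Ratio |
|---|---|
| Any private algorithm | at least $20/11\approx1.82$ |
| Algorithm 1 with the rank rule | at most $377/180\approx2.09$ |
| Independent one-shot perturbation | $10$ |
| DiShuf as calibrated in [1], $g=0.01$ | more than $10^{26}$ |

For the last row, the sufficient condition of [1] requires a shuffling-noise variance of about $9.7\cdot10^{27}\sigma^2$. At $\mathbf d=0$, each initial state carries more than $0.014$ times this variance. That condition is conservative, but Theorem 6 shows that no recalibration gives a logarithmic ratio on large cycles.

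By Theorem 5, the same limiting accuracy, $g=0.01$, is attainable on this network with ratio below $107$.

## 7 Conclusion

Under Gaussian privacy and for unrestricted data, consensus can approach centralized accuracy at any one time, but not at all times. The optimal gap is at most $1+\frac12\ln n$, and on vertex-transitive graphs it is determined by the spectrum.

Three questions remain open. We have located the worst-case constant only between $1/(3\ln2)$ and $1/2$. Our one-exchange algorithm is specific to cycles. We have not determined the gap under pure differential privacy.

## Appendix A. Proof of Proposition 1

**Part i).** Let $P,Q$ be the output laws of a $\sigma$-Gaussian private mechanism at $\mu$-adjacent inputs. Letting $\epsilon\to\infty$ shows that $P\ll Q$. Put $\Lambda=dP/dQ$.

For $a\ge1$, the quantity $\mathbb E_Q(\Lambda-a)_+=\sup_A(P(A)-aQ(A))$ is at most its value for the pair $\mathcal N(\mu,\sigma^2)$, $\mathcal N(0,\sigma^2)$. For $0<a<1$ it equals $1-a+a\sup_A(Q(A)-P(A)/a)$, so the same comparison holds. Integrating over $a$ gives $\mathbb E_Q\Lambda^2\le e^{\mu^2/\sigma^2}$. By Cauchy–Schwarz, every statistic $Y$ of finite variance under $Q$ satisfies the Chapman–Robbins bound
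$$(\mathbb E_PY-\mathbb E_QY)^2\le(e^{\mu^2/\sigma^2}-1)\operatorname{Var}_QY. \tag{4}$$
Letting $\mu\to0$ gives $v\ge\sigma^2$, and Gaussian noise attains this value.

For a single budget, center $N$ and apply the privacy inequality to $[\mu/2,\infty)$. With $a=4\operatorname{Var}N/\mu^2$, Chebyshev's inequality gives $1-a\le e^\epsilon a+\delta$, which is the claim.

**Parts ii) and iii).** Fix a finite set of times with finite errors. Stack the corresponding matrices $W^t$ into $B$ and the outputs into $\mathscr M(\mathbf d)$. For an independent $\mathbf z\sim\mathcal N(0,M^2I)$, consider
$$\mathscr M(\mathbf d+\mathbf z)-B\mathbf z=:B\mathbf d+N_M(\mathbf d).$$
This is a mixture of private mechanisms, so it satisfies the same privacy inequalities.

The error $N_M(\mathbf d)$ is a randomized function of $\mathbf d+\mathbf z$. Its law is therefore within total variation $\|\mathbf d\|/M$ of that of $N_M(0)$. Its block at time $t$ has second moment at most $ne_t$, so these laws are tight. Along a subsequence $M\to\infty$, the variables $N_M(\mathbf d)$ converge weakly to the same $N$ for every $\mathbf d$.

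The privacy inequalities pass to the limit for continuous tests with values in $[0,1]$, and then extend to Borel sets by regularity. Thus $B\mathbf d+N$ is private. By Fatou's lemma, the diagonal block of $\Sigma=\mathbb ENN^\top$ at time $t$ has trace at most $ne_t$.

Projecting onto any vector $\mathbf u$ gives $\mathbf u^\top\Sigma\mathbf u\ge v(\mathbf u^\top B\mathbf e_i)^2$ for all $i$. Hence $\sqrt v\,B=\Sigma^{1/2}Y$ for a matrix $Y$ whose columns have norm at most one. For $0<b<1$, the matrix $X=(1-b)Y^\top Y+bI$ belongs to $\mathcal X$, and $YX^{-1}Y^\top\preceq I/(1-b)$. Consequently $vBX^{-1}B^\top\preceq\Sigma/(1-b)$, so at each chosen time
$$vf_t(X)\le ne_t/(1-b).$$

Taking a single time and letting $b\to0$ proves ii). For iii), take the times $0,\dots,T$ and $b=1/(T+2)$. The resulting matrices lie in
$$\{X\in\mathcal X:\operatorname{tr}X^{-1}\le a\} \tag{5}$$
for a fixed $a$. This set is compact, and any limit point as $T\to\infty$ has the required property. ∎

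## Appendix B. Proofs of Theorems 1 and 2

**Theorem 1.** The trajectory is a function of $X^{1/2}\mathbf d/\sigma+\boldsymbol\eta$. The columns of $X^{1/2}/\sigma$ have norm at most $1/\sigma$, which proves privacy. The error formula is immediate. Proposition 1 and (1) then give (2), and the minimum exists because the sets (5) are compact.

For a single budget, put $\sigma=\mu/\kappa_\epsilon^{-1}(\delta)$. Then $v\phi_t/n\le e_t^*\le\sigma^2\phi_t/n$. Algorithm 1 and Proposition 1 iii) give the two bounds with $K=\sigma^2/v$, which by scaling does not depend on $\mu$. ∎

**Theorem 2, lower bound.** For $X\in\mathcal X$, put $q_k=\mathbf v_k^\top X\mathbf v_k/n$. Then $\sum_kq_k\le1$ and $\mathbf v_k^\top X^{-1}\mathbf v_k\ge1/(nq_k)$, so
$$f_t(X)\ge\frac1n\sum_k\frac{\lambda_k^{2t}}{q_k}. \tag{6}$$
Taking $t\to\infty$ and $t=0$ shows that the ratio is at least
$$\max\Big\{\frac1{q_1},\ \frac1{n^2}\Big(\frac1{q_1}+\frac{(n-1)^2}{1-q_1}\Big)\Big\}.$$
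The first term decreases in $q_1$, and the second increases for $q_1\ge1/n$. Both equal $2n/(n+1)$ at $q_1=(n+1)/(2n)$.

**Theorem 2, upper bound.** We use the known dual formula (cf. [10,11]): for $A\succeq0$,
$$\inf_{X\in\mathcal X}\operatorname{tr}(AX^{-1})=\max_U\big[\operatorname{tr}(U^{1/2}AU^{1/2})^{1/2}\big]^2, \tag{7}$$
where $U$ ranges over nonnegative diagonal matrices of trace one.

To verify (7), rescale $X$ to write the left side as the infimum of $\max_U\operatorname{tr}(UX)$ over the convex set $\{X\succ0:\operatorname{tr}(AX^{-1})\le1\}$. The minimax theorem exchanges the infimum and the maximum. Next, Hölder's inequality gives
$$\operatorname{tr}(UX)\operatorname{tr}(AX^{-1})\ge\|A^{1/2}U^{1/2}\|_*^2 .$$
For $A,U\succ0$, equality holds at $X=U^{-1/2}(U^{1/2}AU^{1/2})^{1/2}U^{-1/2}$. The singular case follows by adding $bI$ to both matrices and letting $b\to0$.

Put $\rho_0=1+\frac12\ln n$. By compactness of (5), it suffices to show that $\inf_X\max_{t\le T}f_t(X)/\phi_t\le\rho_0$ for each $T$. The functions $f_t$ are convex, so by the minimax theorem and (7) it suffices to prove
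$$\Big[\operatorname{tr}\Big(\sum_{t\le T}a_tB_t^2\Big)^{1/2}\Big]^2\le\rho_0\sum_{t\le T}a_t\phi_t,\qquad B_t=(U^{1/2}W^{2t}U^{1/2})^{1/2}, \tag{8}$$
for every $U$ and all $a_t\ge0$.

The square root is operator monotone, so $B_0\succeq\dots\succeq B_T\succeq B_{T+1}:=0$. Let $z_t=\operatorname{tr}B_t$. We have three bounds:

- $z_t^2\le\phi_t$, by (7);
- $z_0=\sum_i\sqrt{U_{ii}}\le\sqrt n$;
- $z_T\ge1/\sqrt n$, because $W^{2T}\succeq\mathbf 1\mathbf 1^\top/n$.

The trace in (8) is the nuclear norm of the vertical stack of the matrices $\sqrt{a_t}B_t$. This stack equals
$$\sum_{s=0}^T(\sqrt{a_0},\dots,\sqrt{a_s},0,\dots,0)^\top\otimes(B_s-B_{s+1}).$$
Put $F_s=a_0+\dots+a_s$. Since $B_s-B_{s+1}\succeq0$, the $s$-th term has nuclear norm $\sqrt{F_s}(z_s-z_{s+1})$. By the triangle inequality and Cauchy–Schwarz, the left side of (8) is at most
$$\Big(\sum_{s=0}^TF_s(z_s^2-z_{s+1}^2)\Big)\Big(\sum_{s=0}^T\frac{z_s-z_{s+1}}{z_s+z_{s+1}}\Big).$$

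The first factor equals $\sum_ta_tz_t^2\le\sum_ta_t\phi_t$. In the second, the last term is $1$, and every other term is
$$\tanh\Big(\frac12\ln\frac{z_s}{z_{s+1}}\Big)\le\frac12\ln\frac{z_s}{z_{s+1}}.$$
The second factor is therefore at most $1+\frac12\ln(z_0/z_T)\le\rho_0$. ∎

## Appendix C. Proofs of Theorems 3 and 5

**Theorem 3.** Let $q$ be a positive probability vector. By convexity, averaging $q$ over equal eigenvalues does not increase the right side of (6). After this averaging, $X=n\sum_kq_k\mathbf v_k\mathbf v_k^\top$ is a polynomial in $W$. By transitivity its diagonal is constant, and hence equal to one. This $X$ attains equality in (6).

Minimizing over $q$ by Cauchy–Schwarz gives $\phi_t=Z_t^2/n$, and (2) becomes (3). The choice $q_k=\sup_t\pi_t(k)/S$ gives $\rho\le S$. Averaging (3) over any probability distribution $p$ on times and applying Cauchy–Schwarz gives
$$\rho\ge\Big[\sum_k\Big(\sum_tp_t\pi_t(k)^2\Big)^{1/2}\Big]^2. \tag{9}$$

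Since $\ln Z_t$ is convex, each sequence $t\mapsto\pi_t(k)$ is unimodal. The maximum of a unimodal sequence is its first term plus its positive increments. Thus, for any times $u_0<\dots<u_m$,
$$\sum_k\max_j\pi_{u_j}(k)=1+\sum_{j<m}\mathrm{TV}(\pi_{u_j},\pi_{u_{j+1}}). \tag{10}$$
Write $\ell(s,u)=\sum_{s\le t<u}\mathrm{TV}(\pi_t,\pi_{t+1})$. Then (10) gives $S=1+\ell(0,\infty)$.

For $s<t<u$, the vector $\pi_t$ is a normalized weighted geometric mean of $\pi_s$ and $\pi_u$. If $b=\mathrm{TV}(\pi_s,\pi_u)$, the normalizing sum is at least $\sum_k\min\{\pi_s(k),\pi_u(k)\}=1-b$. Hence $\pi_t\le\max\{\pi_s,\pi_u\}/(1-b)$, and (10) yields
$$1+\ell(s,u)\le\frac{1+b}{1-b}.$$
In particular, $\ell(s,u)\ge2$ implies $\mathrm{TV}(\pi_s,\pi_u)\ge1/2$.

Starting from $u_0=0$, let $u_{j+1}$ be the first time with $\ell(u_j,u_{j+1})\ge2$. Since $S\le n$, this process stops, say at $u_m$. Each completed piece has length at most $3$ and the remainder has length at most $2$, so $S\le3(m+1)$. Taking $p$ uniform on $u_0,\dots,u_m$ in (9) and using (10),
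$$\rho\ge\frac{(1+m/2)^2}{m+1}\ge\frac{m+1}4\ge\frac S{12}. \qquad∎$$

**Theorem 5.** Let $X$ attain (2), and put $X'=\nu X+(1-\nu)\mathbf 1\mathbf 1^\top\in\mathcal X$. Then $f_t(X')\le f_t(X)/\nu$ and $\mathbf 1^\top X'^{-1}\mathbf 1\le1/(1-\nu)=(1+g)^2$. This proves the upper bound.

Conversely, take an algorithm with the required limiting accuracy and finite ratio $R$. Proposition 1 and (6) give a positive $q$ with
$$\sum_kq_k\le1,\qquad q_1\ge1-\nu,\qquad \sum_k\pi_t(k)^2/q_k\le R\quad\text{for all }t.$$
For $0<b<1$, set $q_1'=b$ and $q_k'=(1-b)q_k/\nu$ for $k\ge2$. Then $\sum_kq'_k\le1$, so (3) gives $\rho\le1/b+\nu R/(1-b)$. Minimizing over $b$ gives $\rho\le(1+\sqrt{\nu R})^2$. ∎

## Appendix D. Proof of Theorem 4

**Part i).** On $\{0,1\}^m$, give the edges in direction $i$ the weight $M^{-2i}$, where $M\ge3$ is an integer. The eigenvalues are $1-2\sum_{i\in A}M^{-2i}$ for $A\subseteq\{1,\dots,m\}$.

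Let $u_j=M^{2j+1}$ for $0\le j\le m$. As $M\to\infty$, the vector $\pi_{u_j}$ tends to the uniform distribution on the $z_j=2^{m-j}$ subsets of $\{j+1,\dots,m\}$.

Put $z_{m+1}=0$, $F_{-1}=0$ and $F_j=(z_j+z_{j+1})^{-2}$. In (9), take $p_{u_j}\propto(F_j-F_{j-1})z_j^2$. The right side tends to
$$\frac{\big[\sum_j\sqrt{F_j}(z_j-z_{j+1})\big]^2}{\sum_jF_j(z_j^2-z_{j+1}^2)}=\sum_{j=0}^m\frac{z_j-z_{j+1}}{z_j+z_{j+1}}=1+\frac m3.$$

**Part ii).** Index the modes by $k\in\mathbb Z^D\cap(-N/2,N/2]^D$, and put $\theta=2\pi k/N$. Then $\lambda_k=1-w\sum_i(2-2\cos\theta_i)$. Since $2Dw<1$,
$$|\lambda_k|\le e^{-c|\theta|^2},\qquad \ln\lambda_k=-w|\theta|^2(1+O(|\theta|^2))\ \text{ as }\theta\to0. \tag{11}$$

Let $a_t=4\pi^2wt/N^2$, $s_k=\max\{1,|k|\}^D$ and $\omega=2\pi^{D/2}/\Gamma(D/2)$. Suppose that $t\to\infty$ and $a_t\to0$. Dominated convergence for Riemann sums in the variable $\sqrt{a_t}\,k$ gives
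$$Z_t\sim(\pi/a_t)^{D/2},\qquad \sum_k\pi_t(k)^2s_k\to B:=\frac{\omega\,\Gamma(D)}{2(2\pi)^D}. \tag{12}$$
Also $\sum_k1/s_k\sim\omega\ln N$, and $\omega B\ln N=c_D\ln n$.

*Upper bound.* Fix $0<b<1/2$. Choose $T_0$ so that the sum in (12) is at most $(1+b)B$ whenever $T_0\le t\le N^2/T_0$. The other times satisfy the following bounds, with constants depending on $T_0$:

- For $t<T_0$ we have $\pi_t(k)\le C'/n$, because a constant fraction of the eigenvalues are at least $1/2$.
- For $t>N^2/T_0$ we have $\pi_t(k)\le e^{-c'|k|^2}$, by (11).

Let $q$ be the mixture, with weights $1-2b,\ b,\ b$, of the distributions proportional to $1/s_k$, to $1$, and to $e^{-c'|k|^2}$. The sum in (3) is bounded independently of $N$ in the two outer ranges. In the middle range it is at most $\frac{1+b}{1-2b}(c_D+o(1))\ln n$. Let $N\to\infty$ and then $b\to0$.

*Lower bound.* In (9), take $p_t=1/(tH)$ for $1\le t\le N^2$, where $H\sim2\ln N$ normalizes $p$. Consider the modes with $\ln N\le|k|\le N/\ln N$. For fixed $M$, the times with $a_t|k|^2\in[1/M,M]$ satisfy $t\to\infty$ and $a_t\to0$ uniformly. By (11) and (12), uniformly over these modes,
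$$\sum_tp_t\pi_t(k)^2\ge\frac{1-o(1)}{H\pi^D|k|^{2D}}\int_{1/M}^My^{D-1}e^{-2y}\,dy.$$
The sum of $|k|^{-D}$ over these modes is asymptotic to $\omega\ln N$, and the integral tends to $\Gamma(D)/2^D$ as $M\to\infty$. Thus (9) gives $\rho\ge(1-o(1))\,\omega B\ln N$.

**Part iii).** The argument is related to the square-root bound for cooling schedules in [22]. For $t\ge1$, let $h_t=\sum_k\pi_t(k)\ln(1/|\lambda_k|)\ge0$, omitting zero eigenvalues.

The two Kullback–Leibler divergences between $\pi_t$ and $\pi_{t+1}$ sum to $h_t-h_{t+1}$. Pinsker's inequality and Cauchy–Schwarz therefore give
$$\ell(s,u)\le\tfrac12\sqrt{(u-s)(h_s-h_u)},\qquad1\le s\le u. \tag{13}$$
By Jensen's inequality and $Z_1\ge\operatorname{tr}W$, we have $h_1\le\ln(n/Z_1)\le\ln(1/W_{11})$.

Let $T=\lceil\ln n/\ln(1/\beta)\rceil$, so that $Z_T\le2$. For $t\ge T$ we have $\pi_t(k)\le|\lambda_k|^T$, so (10) gives $\ell(T,\infty)\le1$. Since also $\ell(0,1)\le1$,
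$$\rho\le S\le3+\tfrac12\sqrt{(T-1)h_1}.$$

**Part iv).** All eigenvalues other than $\lambda_1$ lie in $[0,\vartheta]$, where $\vartheta=1-w\Delta+2w\sqrt{\Delta-1}<1$.

For $t$ below the girth, $Z_t/n$ is the return probability of the corresponding lazy walk on the $\Delta$-regular tree. The adjacency spectral density of that tree is [24]
$$\frac{\Delta\sqrt{4(\Delta-1)-x^2}}{2\pi(\Delta^2-x^2)},\qquad|x|\le2\sqrt{\Delta-1}.$$
Its square-root edge makes the return probability of order $\vartheta^tt^{-3/2}$. Also $Z_t\ge n2^{-t}$. Hence there is a $T_1\asymp\log n$ such that
$$Z_t\asymp Z_t-1\asymp n\vartheta^tt^{-3/2},\qquad1\le t\le T_1. \tag{14}$$

*Lower bound.* For odd $M$ and $Mt\le T_1$,
$$1-\mathrm{TV}(\pi_t,\pi_{Mt})\le\sum_k\sqrt{\pi_t(k)\pi_{Mt}(k)}=\frac{Z_{(M+1)t/2}}{\sqrt{Z_tZ_{Mt}}}\le CM^{-3/4}.$$
Fix $M$ so that this is at most $1/2$. Applying (10) to the powers of $M$ up to $T_1$ gives $S\ge c\log\log n$.

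*Upper bound.* Let $\pi'_t$ be $\pi_t$ conditioned on $k\ge2$, and define $\ell'$ and $h'$ accordingly. Both (10) and (13) hold for this family.

The function $F(t)=\ln\sum_{k\ge2}(\lambda_k/\vartheta)^t$ is convex and nonincreasing on $t>0$. For powers of two with $2\le s\le T_1$, (14) gives
$$h'_s-h'_{2s}\le-\frac{dF}{dt}(s)\le\frac{F(s/2)-F(s)}{s/2}\le\frac Cs.$$
Let $T\asymp\log n$ be the least power of two with $n\vartheta^T\le1$. Since $dF/dt$ is monotone and $T=O(T_1)$, the bound $h'_s-h'_{2s}\le C/s$ extends to all powers of two up to $T$.

By (13), each dyadic interval has length $O(1)$, so $\ell'(2,T)=O(\log\log n)$. Now split the times into $t\le1$, $2\le t\le T$ and $t>T$. Using $\pi_t(k)\le\pi'_t(k)$ for $k\ge2$,
$$S\le2+\big(2+\ell'(2,T)\big)+Z_T=O(\log\log n).$$
Theorem 3 transfers both bounds to $\rho$. ∎

## Appendix E. Proofs of Theorems 6 and 7

Put $\theta_k=2\pi k/n\in(-\pi,\pi]$ and $\lambda(\theta)=1-w(2-2\cos\theta)$. From (11) and $\lambda(\theta)\ge1-w\theta^2$ we get $Z_t\asymp1+n/\sqrt{t+1}$. Hence
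$$e_t^*\asymp\sigma^2\big((t+1)^{-1}+n^{-2}\big). \tag{15}$$

**Theorem 6.** Let $R<\infty$ be the ratio evaluated at $\mathbf d=0$, and let $\Sigma$ be the covariance of $\mathbf x(0)$ there. Apply (4) to $\mathbf u^\top\mathbf x(0)$ at the inputs $\mu\mathbf e_i$ and $0$, and let $\mu\to0$. This gives
$$\sigma^2(\mathbf u^\top P\mathbf e_i)^2\le\mathbf u^\top\Sigma\mathbf u. \tag{16}$$
Taking $\mathbf u=\mathbf 1$ and $t\to\infty$ shows that $R\ge1$. We may therefore assume $6r<n$.

*Step 1: accuracy bounds the noise spectrum on average.* Define
$$s(\theta)=\frac1n\sum_{j,l}\Sigma_{jl}\cos(\theta\operatorname{dist}(j,l)).$$
This is an even trigonometric polynomial of degree at most $2r$, and $s(\theta_k)\ge0$. The error at time $t$ is $\frac1n\sum_k\lambda(\theta_k)^{2t}s(\theta_k)$.

Letting $t\to\infty$ gives $s(0)\le R\sigma^2/n$. Next use (15), with $t=\lceil y^{-2}\rceil$ if $y\le1$ and $t=0$ otherwise, to obtain
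$$\frac1n\sum_{|\theta_k|\le y}s(\theta_k)\le CR\sigma^2y^2,\qquad y\ge1/n. \tag{17}$$

*Step 2: locality gives a pointwise bound.* Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Let $V(\theta)=\sum_h\chi(h/2r)e^{\mathrm ih\theta}$. Since $6r<n$,
$$s(\theta)=\frac1n\sum_ks(\theta_k)V(\theta-\theta_k).$$
The trivial bound and three summations by parts give $|V''(\theta)|\le Cr^3(1+r|\theta|)^{-3}$ on $[-\pi,\pi]$.

Split the frequencies at the points $\pm2^j/r$ and apply (17). For $|\theta|\le1/r$,
$$|s''(\theta)|\le Cr^3\sum_{j\ge0}8^{-j}R\sigma^2\frac{4^j}{r^2}\le CR\sigma^2r.$$
As $s'(0)=0$, it follows that $s(\theta)\le CR\sigma^2/n$ for $|\theta|\le(nr)^{-1/2}$.

*Step 3: privacy limits the number of such frequencies.* Let $m=\lfloor\sqrt{n/r}/(2\pi)\rfloor$. In (16), take $u_j=\sum_{|k|\le m}\cos(\theta_k(j-i))$. Within distance $r$ of $i$, each cosine is at least $\cos1>1/2$. Thus $\mathbf u^\top P\mathbf e_i\ge(2m+1)/2$. Averaging (16) over $i$ gives
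$$\frac{\sigma^2(2m+1)^2}{4}\le n\sum_{|k|\le m}s(\theta_k)\le CR\sigma^2(2m+1).$$
Therefore $R\ge c(2m+1)\ge c'\sqrt{n/r}$. ∎

**Theorem 7, privacy.** Write $\boldsymbol\xi(t)=\sum_ja_j(t)\boldsymbol\xi^j$, where the interpolation weights satisfy $\sum_ja_j(t)=1$. Then
$$\boldsymbol\xi(t+1)-\boldsymbol\xi(t)=\sum_j\big(a_j(t+1)-a_j(t)\big)(\mathbf d+\boldsymbol\xi^j).$$
The trajectory is thus a function of the independent Gaussian vectors $\mathbf d+\boldsymbol\xi^j$.

The covariance $\Sigma_j$ of $\boldsymbol\xi^j$ is circulant, with eigenvalues $\tau^2\big(2^{-j}+2^j\cdot4\sin^2(\pi k/n)\big)$. Since $4\sin^2(\pi k/n)\ge16k^2/n^2$,
$$\tau^2[\Sigma_j^{-1}]_{ii}\le\frac{2^j}n+\int_{\mathbb R}\frac{dy}{2^{-j}+16\cdot2^jy^2}=\frac{2^j}n+\frac\pi4.$$
Summing over $j$ gives $\sum_j[\Sigma_j^{-1}]_{ii}\le(J+3)/\tau^2=1/\sigma^2$. After whitening, this is the column-norm condition of Section 2.1.

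**Theorem 7, accuracy.** With $a_j(-1)=0$,
$$\mathbf x(t)-W^t\mathbf d=\sum_jG_{j,t}(W)\boldsymbol\xi^j,\qquad G_{j,t}(\lambda)=\sum_{s=0}^t\lambda^{t-s}\big(a_j(s)-a_j(s-1)\big).$$
By independence, $e_t=\sum_jE_{j,t}$, where
$$E_{j,t}\le\frac{\tau^22^{-j}}n\sum_kG_{j,t}(\lambda(\theta_k))^2\,(1+4^j\theta_k^2).$$

The increments of $a_j$ have total absolute value at most $2$, and each is at most $\frac43\,4^{-j}$ in absolute value. Since $1-|\lambda(\theta)|\ge c\theta^2$, we get $|G_{j,t}|\le C/(1+4^j\theta^2)$. Using $2^j\le n$, for all $j$ and $t$,
$$E_{j,t}\le C\tau^22^{-j}(n^{-1}+2^{-j})\le C\tau^24^{-j}. \tag{18}$$

Now let $j<J$ and $t\ge2t_{j+1}$. The weight $a_j$ vanishes from time $t_{j+1}$ on, so summation by parts gives
$$|G_{j,t}|=\Big|(1-\lambda)\sum_{s<t_{j+1}}a_j(s)\lambda^{t-1-s}\Big|\le C4^j\theta^2e^{-c\theta^2t}.$$
For $p\in\{4,6\}$ we have $\frac1n\sum_k|\theta_k|^pe^{-c\theta_k^2t}\le Ct^{-(p+1)/2}$, because the term $k=0$ vanishes. As $4^j\le t$,
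$$E_{j,t}\le C\tau^28^jt^{-5/2}. \tag{19}$$

The levels covered by (19) contribute $O(\tau^2/(t+1))$ in total. Every other level $j<J$ has $4^{-j}\le8/(t+1)$, so by (18) these also contribute $O(\tau^2/(t+1))$. Level $J$ contributes $O(\tau^2/n^2)$. Comparing with (15),
$$e_t\le C(J+3)\,e_t^*\qquad\text{for all }t. \qquad∎$$

## References

[1] L. Wang, W. Liu, F. Guo, Z. Qiao, Z. Wu. Differentially private average consensus with improved accuracy-privacy trade-off. arXiv:2309.08464, 2023.

[2] Z. Huang, S. Mitra, G. Dullerud. Differentially private iterative synchronous consensus. *WPES*, 2012.

[3] E. Nozari, P. Tallapragada, J. Cortés. Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. *Automatica*, 2017.

[4] M. Ruan, H. Gao, Y. Wang. Secure and privacy-preserving consensus. *IEEE Trans. Automatic Control*, 2019.

[5] Y. Mo, R. M. Murray. Privacy preserving average consensus. *IEEE Trans. Automatic Control*, 2017.

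[6] C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning*, 2022.

[7] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. *ICML*, 2024.

[8] M. Pathegama, S. Avasarala, V. R. Cadambe, J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.

[9] C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*, 2013.

[10] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[11] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

[12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

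[13] Y. Xiao, Z. Ding, Y. Wang, D. Zhang, D. Kifer. Optimizing fitness-for-use of differentially private linear queries. *PVLDB*, 2021.

[14] D. Pujol, Y. Wu, B. Fain, A. Machanavajjhala. Budget sharing for multi-analyst differential privacy. *PVLDB*, 2021.

[15] M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 2010.

[16] M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. *SODA*, 2023.

[17] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

[18] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. *J. Royal Statistical Society B*, 2022.

[19] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

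[20] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Information Theory*, 2014.

[21] J. Rissanen. Minimax codes for finite alphabets. *IEEE Trans. Information Theory*, 1978.

[22] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM*, 2009.

[23] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

[24] B. D. McKay. The expected eigenvalue distribution of a large regular graph. *Linear Algebra and its Applications*, 1981.
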